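\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}
\newcommand{\R}{{\mathbb R}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\F}{{\cal F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Countably many junctions suffice for polyhedral and linear-quadratic control problems with analytic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear control systems under finitely many linear state, control and mixed constraints. The running cost is a convex quadratic form plus a maximum of finitely many affine functions, and all coefficients are real analytic in time. We prove that if there is a minimizer with square integrable control, then there is one which is analytic outside a countable closed set of times. The Cantor--Bendixson rank of this set is bounded in terms of the number of states, constraints and affine pieces. No normality, linear independence or Legendre condition is needed, and the state constraints may have any order. In the absence of mixed constraints we also describe the multipliers of the nonsmooth maximum principle with joint subdifferentials. The support of each measure meets the boundary of its contact set in a countable set, and the multipliers can be chosen with no singular continuous part. The first of these two properties fails for the classical nonsmooth maximum principle. We also show that no bound on the rank holds for problems of all sizes.
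\end{abstract}

\section{INTRODUCTION}

One of the earliest uses of the maximum principle was to show that time optimal controls of linear systems, with values in a polytope in general position, switch finitely many times \cite{Pont62}. Information of this kind turns necessary conditions into a method of solution. It is much harder to obtain under state constraints. The multiplier of such a constraint is a measure, and the maximum principle does not say whether this measure may live on a Cantor set. The working forms of the principle usually assume that it is well behaved (see the survey \cite{HSV95}).

For linear-convex problems the question is especially natural, since their normal extremals are minimizers. With nonsmooth data this requires an adjoint inclusion in which the subdifferential is taken jointly in the state and the control. Conditions of this type were developed in \cite{dPV95}, \cite{DFF02} and \cite{CdP09}. Biswas and de Pinho \cite{BdP13} obtained one that covers state constraints and includes the Weierstrass condition. These results identify the minimizers in the normal case, but they leave open what minimizers and multipliers look like.

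Finiteness of the number of pieces is known in special situations. These include linear-quadratic problems with control constraints \cite{Bru80}, separated continuous linear programs with piecewise analytic data \cite{Pul95}, and linear complementarity systems with a P-matrix \cite{SP05}. In general it is false. Switching times accumulate in Fuller's problem \cite{Ful63}, and contact times accumulate under a state constraint of third order \cite{Rob80}; see \cite{ZB94} and \cite{Iva26} for more on chattering. Regularity theory under state constraints, as in \cite{Hag79} and \cite{BH09}, relies on a Legendre condition and on linear independence of the active constraints.

The results closest in form to ours concern nonlinear systems without state constraints. For analytic problems, Sussmann \cite{Sus86} obtained optimal controls that are analytic on an open dense set, with no estimate of its complement. Boarotto and Sigalotti \cite{BS19} showed that time optimal controls of generic single input control-affine systems have at worst finitely iterated accumulations of switching times.

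In this paper we treat every linear-convex problem with analytic coefficients, polyhedral constraints and a running cost which is the sum of a convex quadratic and a convex piecewise affine function. We show that finitely iterated chattering is the worst behaviour such a problem can force on its minimizers. In the absence of mixed constraints the same holds for the multipliers of \cite{BdP13}, so that a singular continuous measure is never needed. To our knowledge these results are new even for constant coefficients, both for constrained linear-quadratic control and for continuous linear programs.

Several ingredients are borrowed. Monotonicity along pairs of extremals of a convex problem goes back to Rockafellar \cite{Roc70b}. The idea that each accumulation of switching times forces a new relation on the extremal appears in \cite{BS19}. We also use the standard reduction of differential-algebraic equations \cite{KM06}, controlled invariant subspaces \cite{Won85} and facial reduction \cite{BW81}. The main new step shows that an extremal cannot change its pattern of active constraints between two close visits to a suitable subspace.

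\section{PRELIMINARIES}

\subsection{Notation}

Inequalities between vectors, or between vector measures, hold componentwise. For a set $Z$ of indices, $s_Z$ is the corresponding part of $s$. An integrable function is identified with the measure having it as density. The one sided limits of a function $q$ of bounded variation are $q(t-)$ and $q(t+)$. \emph{Analytic} means real analytic and \emph{smooth} means $C^\infty$.

For a closed set $S$ of times put $S^{(0)}=S$, and let $S^{(j+1)}$ be the set of accumulation points of $S^{(j)}$. For a relatively closed subset of an open interval these sets are taken inside the interval. The \emph{depth} of $S$, or its Cantor--Bendixson rank, is the least $j$ with $S^{(j)}=\emptyset$. A nonempty finite set has depth $1$. A strictly monotone convergent sequence, together with its limit, has depth $2$. Sets of finite depth are countable. If $S^{(j)}$ is contained in a closed set of depth $k$, then $S$ has depth at most $j+k$.

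\subsection{The Problem}

Our object of study is
$$
\mathrm{(LC)}\ \left\{
\begin{array}{l}
\text{Minimize } l(x(a),x(b))+\displaystyle\int_a^b L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\quad \dot x(t)=A(t)x(t)+B(t)u(t)+e(t)\quad\text{a.e.},\\
\quad D(t)x(t)\le d(t)\quad\text{for all }t\in[a,b],\\
\quad M(t)x(t)+N(t)u(t)\le g(t)\quad\text{a.e.},\\
\quad (x(a),x(b))\in E.
\end{array}\right.
$$
An \emph{admissible process} is a pair $w=(x,u)$ satisfying the constraints, with $x\colon[a,b]\to\R^n$ absolutely continuous and $u\in L^2$. It is a \emph{strong local minimum} if no admissible process with state in some uniform neighbourhood of $x$ has lower cost. The \emph{contact set} of the $i$-th state constraint is $\{t: D_i(t)x(t)=d_i(t)\}$. When $M\equiv0$ there are no mixed constraints, and we write $U(t)=\{u:N(t)u\le g(t)\}$.

\subsection{Assumptions}

\begin{itemize}
\item[\bf A1] With $w=(x,u)$, the running cost is
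$$L(t,w)=\tfrac12\,w\cdot Q(t)w+\max_{1\le j\le m}\big(c_j(t)\cdot w+c_j^0(t)\big),$$
where $Q(t)$ is symmetric and positive semidefinite.
\item[\bf A2] The functions $A,B,e,D,d,M,N,g,Q,c_j,c_j^0$ are analytic on a neighbourhood of $[a,b]$.
\end{itemize}
The real valued function $l$ and the set $E$ are arbitrary, and $Q\equiv0$ is allowed. Let $r$ be the sum of $m$ and the number of scalar inequality constraints, and set
$$\kappa=(2r+1)(3n+8).$$

\subsection{Auxiliary Results}

Suppose that $M\equiv0$. An \emph{Euler multiplier} for an admissible process $w^*=(x^*,u^*)$ is a triple $(\lambda,q,\mu)$. Here $\lambda\ge0$, the function $q$ has bounded variation, and each component $\mu_i$ of $\mu$ is a finite nonnegative measure supported in the $i$-th contact set. We require that, for some measurable $(\xi,\eta)$,
\begin{align}
&dq=(-A^\top q+\lambda\xi)\,dt+D^\top d\mu,\label{E1}\\
&B^\top q-\lambda\eta\in N_{U(t)}(u^*(t))\quad\text{a.e.},\label{E2}\\
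&(\xi(t),\eta(t))\in\partial_{x,u}L(t,x^*(t),u^*(t))\quad\text{a.e.}\label{E3}
\end{align}
The normal cone and the subdifferential are those of convex analysis.

These are the adjoint inclusion and the support condition of \cite{BdP13}, written for $h=\max_i(D_ix-d_i)$. By convexity they imply the Weierstrass condition. The transversality condition of \cite{BdP13} involves only $\lambda$, $q(a-)$ and $q(b+)$. The classical nonsmooth maximum principle asks, in place of \eqref{E3}, only that $\xi\in\partial_xL$ and $\eta\in\partial_uL$.

We shall use four standard facts.
\begin{itemize}
\item[\bf F1] The right hand sides for which a given finite system of linear equations and nonstrict inequalities is solvable form a closed set \cite[Thm.~19.3]{Roc70a}.
\item[\bf F2] (Stiemke) If a subspace of $\R^k$ contains no vector with all components positive, then it is orthogonal to some nonzero nonnegative vector \cite[Sec.~7.8]{Sch86}.
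\item[\bf F3] A nonempty polytope and a nonempty convex set $\Gamma$ disjoint from it can be separated by a hyperplane which does not contain $\Gamma$ \cite[Thm.~20.2]{Roc70a}.
\item[\bf F4] Let $\Phi$ be a real convex function on a vector space, and let $s$ be a linear map from that space to $C([\alpha,\beta];\R^k)$ whose range contains a strictly positive function. If $\inf_{s\ge0}\Phi$ is finite, then it equals $\inf(\Phi-\int s\cdot d\sigma)$ for some measure $\sigma\ge0$ \cite[Sec.~8.3]{Lue69}.
\end{itemize}

\section{MAIN RESULTS}

\subsection{Structure of Minimizers}

\begin{theorem}\label{T1}
Assume {\bf A1} and {\bf A2}, and let $w^*=(x^*,u^*)$ be a strong local minimum for $(LC)$.
\begin{itemize}
\item[(i)] Outside a closed set of depth at most $\kappa$, the function $Qw^*$ agrees almost everywhere with an analytic function.
\item[(ii)] For every $\eps>0$ there is an admissible process $(x,u)$ which is analytic outside a closed set of depth at most $\kappa$, has the same endpoints and the same cost as $w^*$, and satisfies $\|u-u^*\|_2\le\eps$.
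\end{itemize}
\end{theorem}

\medskip

The theorem does not assume that $w^*$ is normal. With $L\equiv0$ and $l\equiv0$ it says that two states which can be joined under the constraints can be joined by a process with countably many analytic pieces.

\begin{corollary}\label{C1}
In Theorem \ref{T1}, suppose that $w^*$ is the unique minimizer, or that the block $Q_{uu}(t)$ is positive definite for every $t$. Then $w^*$ itself, after a change on a null set, is analytic outside a closed set of depth at most $\kappa$. On each complementary interval, each constraint is active either everywhere or only at isolated times. In particular, every contact set has countable boundary.
\end{corollary}

\subsection{Structure of Multipliers}

\begin{theorem}\label{T2}
Assume {\bf A1}, {\bf A2} and $M\equiv0$. Let $(\lambda,q,\mu)$ be an Euler multiplier for an admissible process $w^*$.
\begin{itemize}
\item[(i)] There is a closed set $S$ of depth at most $2n+6$ with the following property. Every time outside $S$ has a neighbourhood on which $\lambda Qw^*$ is analytic and on which, for each $i$, either $\mu_i=0$ or the $i$-th state constraint is active throughout. In particular, the support of $\mu_i$ meets the boundary of the $i$-th contact set in a countable set.
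\item[(ii)] There is an Euler multiplier $(\lambda,q',\mu')$ for $w^*$ such that $\mu'$ has an analytic density outside a closed set of depth at most $\kappa$. It satisfies $q'(a-)=q(a-)$ and $q'(b+)=q(b+)$, and $\sum_i\mu_i'$ has the same total mass as $\sum_i\mu_i$. In particular, $\mu'$ has no singular continuous part.
\end{itemize}
\end{theorem}

\medskip

The replacement in (ii) preserves transversality. It also preserves nontriviality, since $q'=q$ when $\lambda=0$ and $\mu=0$. Thus, for the problems of Theorem \ref{T2}, whenever the maximum principle of \cite{BdP13} holds, it holds with measures made of a density and countably many atoms. A normal multiplier remains normal.

The joint subdifferential in \eqref{E3} is essential for (i).

\medskip

{\bf Example 1:} Minimize $\int_0^1|x-u_2|\,dt$ subject to $\dot x=u_1$, $x\ge0$ and $|u_1|,|u_2|\le1$, with free endpoints. Let $C\subset(0,1)$ be a Cantor set all of whose nonempty relatively open subsets have positive Lebesgue measure. The process with $x^*=u_2^*=\frac12\mathrm{dist}(\cdot,C)$ and $u_1^*=\dot x^*$ has zero cost, and its contact set is $C$.

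The classical conditions hold with $\lambda=1$, $q=0$, $\eta=0$, $\xi=1_C$ and $d\mu=1_C\,dt$. The support of this measure is the whole boundary of the contact set, which is uncountable. On the other hand, \eqref{E3} gives $(\xi,\eta)=(\theta,0,-\theta)$ with $|\theta|\le1$. Then \eqref{E2} forces $q=0$ and $\lambda\theta=0$, so every Euler multiplier has $\mu=0$ on $(0,1)$. $~~\blacksquare$

\subsection{Sharpness}

\begin{theorem}\label{T3}
For every $k\ge1$ there is a problem $(LC)$ on $[0,1]$, satisfying {\bf A1} with $Q\equiv0$, with constant coefficients and $n=6k$, which has the following property. Minimizers exist, and no minimizing control is continuous outside a closed set of depth at most $k$.
\end{theorem}

\medskip

Analyticity cannot be replaced by smoothness.

\medskip

{\bf Example 2:} Let $\varphi$ be a smooth function on $[0,1]$ which vanishes exactly on the middle thirds Cantor set and has sign $(-1)^j$ on the gaps of length $3^{-j}$. The unique minimizer of $\int_0^1(u^2/2-\varphi u)\,dt$ subject to $u\ge0$ is $\max\{\varphi,0\}$. Every point of the Cantor set is a limit both of active and of inactive intervals. $~~\blacksquare$

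\section{PROOFS OF THE MAIN RESULTS}

Subsections A--D deal with a homogeneous system, and there $n$ denotes the number of states of that system. Controls are allowed to be measures, so that the results apply to multipliers as well as to processes. Proposition \ref{P1} describes extremals. Proposition \ref{P2} uses it to describe feasible sets, and this removes the need for normality.

\subsection{Systems and Exceptional Times}

Let $\K$ be the field of quotients of functions analytic near $[a,b]$. It is closed under differentiation. A \emph{system} is
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad s=Cx+Gu,
\end{equation}
with matrices over $\K$. A \emph{trajectory} is a pair $w=(x,u)$, with $u$ a finite vector measure and $x$ of bounded variation, which satisfies \eqref{sys} in the sense of measures. The measure $s$ is its \emph{slack}. The trajectory is \emph{feasible} if $s\ge0$. It is smooth, or analytic, if $u$ is.

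The \emph{end states} of a trajectory on an interval $I$ are the values of $x$ just before and just after $I$. Thus an atom at an endpoint counts exactly when that endpoint belongs to $I$. Feasible trajectories with matching end states can be concatenated. To \emph{freeze} an index $i$ means to append the row $-s_i$ to the slack.

At all but finitely many times, a matrix over $\K$ has finite entries and the same rank as over $\K$. So, outside a finite set, a subspace $V$ over $\K$ defines an analytic family of subspaces $V(t)$. Forming a kernel, image, intersection or annihilator commutes with evaluation at $t$, again outside a finite set.

Each result below involves finitely many matrices, subspaces and differential operators over $\K$. They are determined by the coefficients and do not depend on the trajectory. We call a time \emph{exceptional} if it is $a$ or $b$, or if one of these objects has a pole or drops rank there. There are finitely many exceptional times. An interval is \emph{good} if its closure contains none.

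\begin{lemma}\label{L1}
Consider equations $P_1\dot\omega+P_0\omega=0$ over $\K$. Let $\cal N$ be the space of rows $\nu$ over $\K$ for which the operator $\omega\mapsto\nu\omega$ has the form $Y\circ(P_1\frac{d}{dt}+P_0)$, with $Y$ a row of differential operators over $\K$. Let $\Omega$ be the annihilator of $\cal N$. On a good open interval, every distributional solution takes values in $\Omega(t)$, and an analytic solution passes through each point of $\Omega(t_0)$, for each $t_0$.
\end{lemma}

\begin{proof}
The first assertion follows by applying the operators $Y$ that correspond to a basis of $\cal N$.

Let ${\cal N}_1$ be the $\K$-space of pairs $(\nu_1,\nu_0)$ such that $\nu_1\frac d{dt}+\nu_0$ has the form $Y\circ(P_1\frac d{dt}+P_0)$. It contains the rows of $(P_1,P_0)$, and it contains $(\nu,\dot\nu)$ for each $\nu\in\cal N$. If $\nu_1=0$ then $\nu_0\in\cal N$. Hence, for $\omega\in\Omega$, the linear functional $\nu_1\mapsto-\nu_0\omega$ is well defined. Representing these functionals for a basis of $\Omega$, we obtain a matrix $\Psi$ over $\K$ such that $\nu_1\Psi+\nu_0$ vanishes on $\Omega$ for every pair in ${\cal N}_1$.

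Let the rows of $H$ be a basis of $\cal N$. Then $H\Psi+\dot H=\Xi H$ for some matrix $\Xi$. So a solution of $\dot\omega=\Psi\omega$ which starts in $\Omega(t_0)$ remains in $\Omega(t)$, and it solves the given equations.
\end{proof}

\begin{lemma}\label{L2}
For each set $Z$ of indices there are matrices $X,F,R,\tilde A,\tilde B$ over $\K$, with $X$ and $R$ injective, such that on a good open interval the trajectories with $s_Z=0$ are exactly
$$x=X\tilde x,\qquad u=F\tilde x+R\tilde u,\qquad\text{where }\ \dot{\tilde x}=\tilde A\tilde x+\tilde B\tilde u.$$
Moreover $X\tilde A=AX+BF-\dot X$ and $(CX+GF)_Z=0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L1} to the equations $\dot x=Ax+Bu$, $s_Z=0$. Write $\Omega=\{(X\tilde x,F\tilde x+R\tilde u)\}$ with $X$ and $R$ injective. The rows defining $s_Z$ belong to $\cal N$, so they vanish on $\Omega$. Differentiating $x=X\tilde x$ along the analytic solution through an arbitrary point of $\Omega(t)$ shows that the columns of $AX+BF-\dot X$ and of $BR$ lie in the range of $X$. Write these two matrices as $X\tilde A$ and $X\tilde B$. The description of the trajectories follows by substitution.
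\end{proof}

We call the system for $(\tilde x,\tilde u)$, with the slack components outside $Z$, the \emph{reduction} by $Z$. It has at most $n$ states, and $\tilde u\in L^2$ if and only if $u\in L^2$.

The adjoint equations with right hand side $f=(f_x,f_u)\in L^2$ are
\begin{equation}\label{adj}
\dot p+A^\top p+C^\top\sigma=f_x,\qquad B^\top p+G^\top\sigma=f_u,
\end{equation}
where $\sigma$ is a measure. For a trajectory $w'=(x',u')$ with slack $s'$, the product rule gives
\begin{equation}\label{green}
\tfrac{d}{dt}(p\cdot x')=f\cdot w'-\sigma\cdot s',
\end{equation}
provided that $w'$ is smooth or that $\sigma$ and $f$ are smooth.

\subsection{Two Local Lemmas}

The first lemma divides a set of constraints into two classes. Those in one class stay active during every short excursion from the range of $X$. Those in the other can be made inactive on any prescribed interval.

\begin{lemma}\label{L3}
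Let $Z$ be a set of indices, let $X$ be as in Lemma \ref{L2}, and let $t_0$ be nonexceptional. There are an open interval $T\ni t_0$ and a set $J\subset Z$ with the following properties.
\begin{itemize}
\item[(a)] If a trajectory on an interval with closure in $T$ has $s_Z\ge0$ and both end states in the range of $X$, then $s_{Z\setminus J}=0$.
\item[(b)] If $[\alpha,\beta]\subset(\alpha',\beta')\subset T$, there is a smooth trajectory on $T$ which vanishes for $t\le\alpha'$, has $s_Z\ge0$ and $s_{Z\setminus J}=0$, and has $s_J>0$ on $[\alpha,\beta]$. There is also one with the same slack properties which vanishes for $t\ge\beta'$.
\end{itemize}
\end{lemma}

\begin{proof}
Property (b) holds for $J=\emptyset$. Suppose it holds for some $J$. We show that, after shrinking $T$, either (a) holds for $J$ or (b) holds for a larger set. We may assume $J\ne Z$.

Apply Lemma \ref{L1} to the equations \eqref{adj} with $f=0$ and with $\sigma$ indexed by $Z\setminus J$, together with $X^\top p=0$. Let $\Sigma$ be the projection of $\Omega$ on the variable $\sigma$.

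If $\Sigma(t_0)$ contains a strictly positive vector, there is an analytic solution with $\sigma>0$ near $t_0$. For a trajectory as in (a), $p\cdot x$ vanishes at both ends. Then \eqref{green} gives $\int\sigma\cdot s_{Z\setminus J}=0$, which proves (a).

Otherwise {\bf F2} gives a nonzero $\nu^0\ge0$ orthogonal to $\Sigma(t_0)$. Let $J'$ be its support. Since $t_0$ is nonexceptional, $\nu^0=\nu(t_0)$ for a vector $\nu$ over $\K$ which is supported in $J'$ and satisfies $(0,\nu)\in\cal N$. Shrink $T$ so that $\nu_{J'}>0$ on $T$. By the definition of $\cal N$, there are rows $Y_1,Y_2,Y_3$ of differential operators such that, for all smooth $p$ and $\sigma$,
$$\nu\cdot\sigma=Y_1(\dot p+A^\top p+C^\top\sigma)+Y_2(B^\top p+G^\top\sigma)+Y_3(X^\top p).$$
Take a smooth $\varphi\ge0$, compactly supported in $(\alpha',\beta')$ and positive on $[\alpha,\beta]$. Multiply the identity by $\varphi$ and integrate by parts. With $y_j=Y_j^*\varphi$, where the star denotes the formal adjoint, we find
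$$\dot y_1=Ay_1+By_2+Xy_3,\qquad (Cy_1+Gy_2)_{Z\setminus J}=\varphi\nu.$$
Let $\tilde x$ be the solution of $\dot{\tilde x}=\tilde A\tilde x+y_3$ that vanishes for $t\le\alpha'$, or the one that vanishes for $t\ge\beta'$. By Lemma \ref{L2}, $(y_1-X\tilde x,\,y_2-F\tilde x)$ is a trajectory with $s_Z=(Cy_1+Gy_2)_Z$. This part of its slack vanishes outside the support of $\varphi$. Add a large multiple of a trajectory given by (b) whose components $s_J$ are positive on that support. The sum proves (b) for $J\cup J'$.
\end{proof}

By (b), if $Z$ contains two opposite rows $s_i$ and $-s_i$, then neither belongs to $J$.

The second lemma extracts an analytic flow from any set of times of large depth.

\begin{lemma}\label{L4}
Let $(x,u)$ be feasible on a good open interval $I$, and let $S$ be relatively closed in $I$ with $S^{(n+1)}\ne\emptyset$. Then there exist $t_0\in I$, a one sided limit $x_0$ of $x$ at $t_0$, intervals $I_k$, a subspace $V\subset\K^n$ from a finite list determined by the system, and a matrix $K(t)$ analytic near $t_0$, such that:
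\begin{itemize}
\item[(a)] Each $I_k$ has $t_0$ as an endpoint and does not contain it, and $|I_k|\to0$. The interior of $I_k$ meets $S$. The end states on $I_k$ lie in $V$, at the respective times, and tend to $x_0$.
\item[(b)] Trajectories with $u=Kx$ which start in $V$ remain in $V$. We call them \emph{model trajectories}.
\item[(c)] The vector $\hat s^0=(C+GK)(t_0)x_0$ satisfies
$$0\le\hat s_i^0\le\liminf_k\, s_i(I_k)/|I_k|\quad\text{for all }i.$$
If $\hat s^0_i=0$, the $i$-th slack vanishes identically along every model trajectory.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=\ker H$, where $H$ has full row rank over $\K$. For a set $Z$ of indices, let $W_{V,Z}$ be the space of pairs $(x,u)$ over $\K$ with
\begin{equation}\label{tang}
Hx=0,\qquad(\dot H+HA)x+HBu=0
\end{equation}
and $(Cx+Gu)_Z=0$. Let $V_Z\subset V$ be its projection on $x$. Let $\cal V$ be the smallest family which contains $\K^n$ and is closed under all the maps $V\mapsto V_Z$. It is finite, since each such map either fixes $V$ or lowers its dimension.

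We claim that there are $V\in\cal V$ and a strictly monotone sequence $t_k\to t_0$ in $S$ with two properties. First, a one sided limit of $x$ at $t_k$ lies in $V(t_k)$. Second, the limit $x_0$ of these points lies in no $V'(t_0)$ with $V'\in\cal V$ and $V'\subsetneq V$.

Suppose not. We show by induction that at each point of $S^{(j)}$ some one sided limit of $x$ lies in a member of $\cal V$ of dimension at most $n-j$. This is clear for $j=0$. A point of $S^{(j+1)}$ is the limit of a strictly monotone sequence in $S^{(j)}$, and along a subsequence the member of $\cal V$ is the same. By our supposition the limit $x_0$ lies in a smaller member. This completes the induction. For $j=n+1$ we get a contradiction, which proves the claim.

Let $I_k$ be the interval between $t_0$ and $t_k$, with $t_0$ excluded, and with $t_k$ included or not so that the end state there lies in $V(t_k)$. Then (a) holds.

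Put $\bar u_k=u(I_k)/|I_k|$. The coefficients are Lipschitz and $|u|(I_k)\to0$. Integrating $s$ and $\frac d{dt}(Hx)$ over $I_k$ therefore gives
$$s(I_k)/|I_k|=Cx_0+G\bar u_k+o(1),\qquad(\dot H+HA)x_0+HB\bar u_k=o(1),$$
with coefficients evaluated at $t_0$. Pass to a subsequence along which $s(I_k)/|I_k|$ tends to a vector $s^\infty$ with components in $[0,\infty]$. By {\bf F1} there is $u_0$ such that $(x_0,u_0)$ satisfies \eqref{tang} at $t_0$ and $0\le Cx_0+Gu_0\le s^\infty$.

Let $Z$ be the set of zero components of $Cx_0+Gu_0$. Then $x_0\in V_Z(t_0)$, and hence $V_Z=V$. So near $t_0$ there is an analytic $K$ with $(x,K(t)x)\in W_{V,Z}(t)$ for all $x\in V(t)$. If $x_0=0$ we may take $u_0=0$. If $x_0\ne0$, we arrange that $K(t_0)x_0=u_0$ by adding to $K$ a term $v(t)x_0^\top$, with $v$ analytic and $(0,v(t))\in W_{V,Z}(t)$. Now \eqref{tang} gives (b), and the choice of $Z$ gives (c).
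\end{proof}

\subsection{Extremals}

Let $Q$ be a symmetric matrix over $\K$ with positive semidefinite values. An \emph{extremal} consists of a feasible trajectory $w$, with $u\in L^2$ unless $Q=0$, and a solution $(p,\sigma)$ of \eqref{adj} with $f=Qw$ and $\sigma\ge0$, such that
\begin{equation}\label{energy}
\tfrac d{dt}(p\cdot x)=w\cdot Qw.
\end{equation}
In view of \eqref{green}, this is complementary slackness, in a form that makes sense when both $s$ and $\sigma$ are measures.

Call a time \emph{ordinary} if it has a neighbourhood on which $Q(w-\hat w)=0$ for some analytic function $\hat w$ and on which, for each $i$, either $s_i=0$ or $\sigma_i=0$.

\begin{proposition}\label{P1}
For an extremal on a good open interval, the set $S$ of times which are not ordinary satisfies $S^{(2n+1)}=\emptyset$.
\end{proposition}

\begin{proof}
Suppose not. Regard $z=(x,p)$ as the state and $(u,\sigma)$ as the control of a new system. Its slack consists of $s$, $\sigma$ and both signs of $B^\top p+G^\top\sigma-(Qw)_u$. Apply Lemma \ref{L4} to this system, and let $z_0$ be the resulting one sided limit.

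By part (c) of that lemma, the last rows vanish along model trajectories. So every model trajectory $(\hat w,\hat p,\hat\sigma)$ is an analytic solution of \eqref{sys} and \eqref{adj} with $f=Q\hat w$. Denote by $\hat s^0$ and $\hat\sigma^0$ the remaining parts of the vector in (c). Put $\phi(z)=p\cdot x$. From \eqref{energy} and three applications of \eqref{green},
\begin{equation}\label{mono}
\tfrac d{dt}\phi(z-\hat z)=(w-\hat w)\cdot Q(w-\hat w)+\hat s\cdot\sigma+\hat\sigma\cdot s-\hat\sigma\cdot\hat s .
\end{equation}

\emph{Step 1: choice of a model trajectory.} The quadratic form $\phi$ has constant rank on $V(t)$ near the nonexceptional time $t_0$. Hence there is a continuous splitting $V(t)=V^+(t)\oplus V^-(t)$ with $\phi$ nonnegative on $V^+(t)$ and negative definite on $V^-(t)$. Let $\alpha<\beta$ be the endpoints of $I_k$, and let $z_\alpha,z_\beta$ be the end states. The conditions
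$$z_\alpha-\hat z(\alpha)\in V^+(\alpha),\qquad z_\beta-\hat z(\beta)\in V^-(\beta)$$
form a square linear system for $\hat z(t_0)\in V(t_0)$. As $k\to\infty$ it tends to a nonsingular system with solution $z_0$. So for large $k$ it determines a model trajectory. Along it, $\hat s$ and $\hat\sigma$ are nonnegative on $I_k$ and tend uniformly to $\hat s^0$ and $\hat\sigma^0$. Integrating \eqref{mono},
\begin{equation}\label{key}
\int_{I_k}\big[(w-\hat w)\cdot Q(w-\hat w)+\hat s\cdot\sigma+\hat\sigma\cdot s\big]
+\phi(z_\alpha-\hat z(\alpha))-\phi(z_\beta-\hat z(\beta))=\int_{I_k}\hat\sigma\cdot\hat s .
\end{equation}
Every term on the left, taken with its sign, is nonnegative.

\emph{Step 2: complementarity.} Divide \eqref{key} by $|I_k|$ and let $k\to\infty$. By Lemma \ref{L4}(c), the lower limit of the left side is at least $2\,\hat\sigma^0\cdot\hat s^0$. The right side tends to $\hat\sigma^0\cdot\hat s^0$. Thus $\hat\sigma^0\cdot\hat s^0=0$. By (c) again, $\hat\sigma\cdot\hat s$ vanishes identically along model trajectories.

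Now fix a large $k$. All terms in \eqref{key} vanish. Put $Z_+=\{i:\hat s_i^0>0\}$ and $Z_-=\{i:\hat\sigma_i^0>0\}$. These sets are disjoint, and on $I_k$ we have
\begin{equation}\label{vanish}
Q(w-\hat w)=0,\qquad\sigma_{Z_+}=0,\qquad s_{Z_-}=0,\qquad z_\beta=\hat z(\beta).
\end{equation}

\emph{Step 3: the remaining indices.} In the original system freeze the indices in $Z_-$, and let $Z$ consist of all rows outside $Z_+$. Apply Lemma \ref{L3} at $t_0$. We may assume that the closure of $I_k$ lies in $T$. The set $J$ is disjoint from $Z_-$, so $\hat\sigma_J=0$.

Model trajectories have $\hat s_Z=0$. By Lemma \ref{L2}, the $x$-component of each point of $V(t)$ therefore lies in the range of $X(t)$. So Lemma \ref{L3}(a) gives $s_{Z\setminus J}=0$ on $I_k$.

Let $w'$ be a trajectory from Lemma \ref{L3}(b) which vanishes for $t\le\alpha$ and has $s'_J>0$ on a given compact subinterval of $(\alpha,\beta)$. By \eqref{vanish}, the pair $(p-\hat p,\sigma-\hat\sigma)$ solves \eqref{adj} on $I_k$ with $f=0$. Its final state is zero, and $(\sigma-\hat\sigma)_{Z_+}=0$. Hence \eqref{green} yields $\int_{I_k}s'_J\cdot\sigma_J=0$. It follows that $\sigma_J=0$ on $(\alpha,\beta)$.

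Every point of $(\alpha,\beta)$ is thus ordinary. This contradicts Lemma \ref{L4}(a).
\end{proof}

\subsection{Feasible Sets}

\begin{lemma}\label{L5}
Let $(x,u)$ be a trajectory on a good open interval with $s_i\ge c\,dt$ for all $i$, where $c\ge0$. Let $\alpha<\beta$ be points of that interval which are not atoms of $u$. There are analytic trajectories $(x_k,u_k)$ on $[\alpha,\beta]$, with the same end states as $(x,u)$ and with all slack components at least $c-1/k$, such that:
\begin{itemize}
\item $x_k(t)\to x(t)$ whenever $t$ is not an atom of $u$;
\item $\limsup_k\|u_k\|_1\le|u|([\alpha,\beta])$;
\item $u_k\to u$ in $L^2$ if $u\in L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\delta>0$. Write $u=u'+\sum_jv_j\delta_{\tau_j}$, where the finite sum collects the atoms of size greater than $\delta$. Then $G(\tau_j)v_j\ge0$, and $Cx+Gu'\ge c\,dt$ still holds. On a good interval every set of rows of $G$ has constant rank. So $v_j$ extends to an analytic function $v_j(t)$ near $\tau_j$ for which the zero components of $Gv_j$ stay zero. Thus $G(t)v_j(t)\ge0$ near $\tau_j$.

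With a standard nonnegative mollifier $\rho_\eps$, put
$$u_\eps(t)=(u'*\rho_\eps)(t)+\sum_jv_j(t)\rho_\eps(t-\tau_j).$$
Let $x_\eps$ be the corresponding state with $x_\eps(\alpha)=(x*\rho_\eps)(\alpha)$. The coefficients are Lipschitz, so $A(x*\rho_\eps)-(Ax)*\rho_\eps$ and $Bu_\eps-(Bu)*\rho_\eps$ are $O(\eps)$ in $L^1$. By Gronwall's lemma, $x_\eps-x*\rho_\eps\to0$ uniformly. Moreover
$$\big|Cx_\eps+G(u'*\rho_\eps)-(Cx+Gu')*\rho_\eps\big|\le o(1)+c_1\sup_t|u'|([t-\eps,t+\eps]),$$
where $c_1$ does not depend on $\delta$. The upper limit of the supremum is at most $\delta$. Taking first $\delta$ and then $\eps$ small, we obtain smooth trajectories with the required properties, except that their end states only converge.

Approximate their controls uniformly by polynomials. Let $\Lambda$ be the finite dimensional space of pairs of end states of all trajectories on $[\alpha,\beta]$. The pairs coming from polynomial controls form a dense subspace of $\Lambda$, hence all of $\Lambda$. So the end state map has a linear right inverse with values in analytic trajectories. It removes the errors in the end states by corrections that tend to zero uniformly.
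\end{proof}

In the next lemma $\pi(w')=\pi_\alpha\cdot x'(\alpha)+\pi_\beta\cdot x'(\beta)$ is a linear function of the end states.

\begin{lemma}\label{L6}
Let $w$ be feasible on a good open interval containing $[\alpha,\beta]$. Suppose that $\alpha$ and $\beta$ are not atoms of $u$, and that $u\in L^2$ unless $Q=0$. Put $\Phi(w')=\frac12\int_\alpha^\beta w'\cdot Qw'+\pi(w')$. Suppose that smooth trajectories with $s'>0$ on $[\alpha,\beta]$ exist, and that all of them satisfy $\Phi(w')\ge\Phi(w)$. Then there is a pair $(p,\sigma)$ on $[\alpha,\beta]$ which makes $w$ an extremal, with $p(\alpha-)=\pi_\alpha$ and $p(\beta+)=-\pi_\beta$.
\end{lemma}

\begin{proof}
Add to the trajectories of Lemma \ref{L5} small multiples of one with strictly positive slack. This gives smooth $w_k$ with $s_k>0$ and $\Phi(w_k)\to\Phi(w)$. Their states converge to $x$ off the atoms of $u$, and $w_k\to w$ in $L^2$ if $u\in L^2$.

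By {\bf F4} there is $\sigma\ge0$ with $\Phi(w')-\int s'\cdot\sigma\ge\Phi(w)$ for all smooth trajectories $w'$. In particular $\int s_k\cdot\sigma\to0$. Apply the inequality to $w_k+\theta w'$, let $k\to\infty$, and then let $\theta\to0$ from both sides. We obtain
$$\int w'\cdot Qw+\pi(w')-\int s'\cdot\sigma=0.$$
Define $p$ by the first equation in \eqref{adj}, with $f=Qw$ and $p(\beta+)=-\pi_\beta$. Integration by parts turns the last identity into
$$\int\big((Qw)_u-B^\top p-G^\top\sigma\big)\cdot u'+(\pi_\alpha-p(\alpha-))\cdot x'(\alpha)=0.$$
Since $u'$ and $x'(\alpha)$ are arbitrary, the second equation in \eqref{adj} holds and $p(\alpha-)=\pi_\alpha$. Finally, integrate \eqref{green} for $w_k$ over $[\alpha,\tau]$, where $\tau\le\beta$ is not an atom of $u$, and let $k\to\infty$. This gives \eqref{energy} on $[\alpha,\beta]$.
\end{proof}

Fix a class of controls, either $L^2$ or all finite measures. Let $\F\neq\emptyset$ be the set of feasible trajectories of this class on a good compact interval $[a',b']$ with prescribed end states. Suppose that all but at most $\rho$ slack components vanish for every member of $\F$.

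Call $t\in(a',b')$ \emph{regular} if there are an open interval $I\ni t$ and a set $Z$ of indices with the following two properties. Every member of $\F$ has $s_Z=0$ on $I$. Some member has $s_i\ge c\,dt$ on $I$ for all $i\notin Z$, with $c>0$.

\begin{proposition}\label{P2}
The set $S$ of times in $(a',b')$ which are not regular satisfies $S^{(\rho(3n+2))}=\emptyset$.
\end{proposition}

\begin{proof}
For each index $i$ and each open interval with rational ends, choose a member of $\F$ with $s_i\ne0$ there, if one exists. Let $w$ be a convex combination of all these members, with positive weights decreasing fast enough for convergence in norm. (If there are none, take any member.) Then a slack component which vanishes for $w$ on an open interval vanishes there for all of $\F$.

We prove the following by induction on $j$: if at most $j$ slack components of $w$ are nonzero on an open interval $I$, then $S^{(j(3n+2))}\cap I=\emptyset$. For $j=0$ every point of $I$ is regular.

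Let $j\ge1$. Put $S_1=S^{((j-1)(3n+2))}$ and $S_2=S_1^{(2n+1)}$, and suppose that $S_2^{(n+1)}$ meets $I$.

\emph{Step 1: two comparison trajectories.} Let $Z_0$ be the set of indices with $s_i=0$ on $I$, and freeze them. Apply Lemma \ref{L4} to $w$ and $S_2\cap I$. Then apply Lemma \ref{L3} at $t_0$ with $Z=\{i:\hat s^0_i=0\}$. Fix a large $k$. As in the proof of Proposition \ref{P1}, the end states on $I_k$ lie in the range of $X$. Hence $s_{Z\setminus J}=0$ on $I_k$. Let $P$ be the complement of $Z\setminus J$. It contains no frozen or appended row.

Choose $[\alpha,\beta]$ in the interior of $I_k$ so that $(\alpha,\beta)$ meets $S_2$ and $\alpha,\beta$ are not atoms of $u$. Take the model trajectory through the initial state of $w$ on $I_k$. Add to it a small multiple of a trajectory from Lemma \ref{L3}(b) which vanishes to the left of $I_k$. Call the sum $w^-$. Define $w^+$ in the same way from the final state, with an added trajectory vanishing to the right of $I_k$. Both $w^\pm$ are smooth and feasible on $I_k$. They have $s^\pm_{Z\setminus J}=0$, and $s_P^\pm>0$ on $[\alpha,\beta]$.

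Extend $w|_{I_k}$ to a slightly larger open interval $I'$ by the two model trajectories. On $I'$, this extension and $w^\pm$ are trajectories of the reduction by $Z\setminus J$. We now work in that reduction, omitting tildes. Its slack is $s_P$. The difference $x^--x$ vanishes to the left of $I_k$, and $x^+-x$ vanishes to the right.

\emph{Step 2: a multiplier.} Let $\Gamma$ be the convex cone of pairs of end states of smooth trajectories on $[\alpha,\beta]$ with strictly positive slack. Let $\Theta$ be the polytope of pairs
$$\big((1-\theta_-)x(\alpha)+\theta_-x^-(\alpha),\ (1-\theta_+)x(\beta)+\theta_+x^+(\beta)\big),\qquad\theta_\pm\in[0,1].$$
Suppose that $\Theta$ meets $\Gamma$. On $I_k$ we can then concatenate a convex combination of $w$ and $w^-$, a trajectory with strictly positive slack, and a convex combination of $w$ and $w^+$. Keeping the original $w$ outside $I_k$, we obtain a member of $\F$. It shows that all of $(\alpha,\beta)$ is regular, which is false.

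So $\Theta\cap\Gamma=\emptyset$. The pair $(x(\alpha),x(\beta))$ lies in $\Theta$, and by Lemma \ref{L5} it lies in the closure of $\Gamma$. By {\bf F3} there is a linear $\pi$ with $\pi\le0$ on $\Theta$, $\pi\ge0$ on $\Gamma$ and $\pi(w)=0$, which does not vanish on all of $\Gamma$. Lemma \ref{L6}, with $Q=0$, provides $(p,\sigma)$ with $p\cdot x$ constant. By \eqref{green}, $\pi(w')=\int s'\cdot\sigma$ for smooth $w'$. Hence $\sigma\ne0$.

\emph{Step 3: the multiplier has full support.} Suppose that $\sigma=0$ near some $\tau\in(\alpha,\beta)$, which we may take not to be an atom of $u$. There $\dot p=-A^\top p$ and $B^\top p=0$. By analyticity, this local solution extends to a solution $\bar p$ of the same two equations on $I'$. The product $\bar p\cdot x'$ is constant along every trajectory on $I'$. Therefore $p(\tau)\cdot(x^\pm-x)(\tau)=0$. Now \eqref{green} and the inequality $\pi\le0$ on $\Theta$ give
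$$\int_{[\alpha,\tau]}s^-\cdot\sigma=\pi_\alpha\cdot(x^--x)(\alpha)\le0,\qquad
\int_{[\tau,\beta]}s^+\cdot\sigma=\pi_\beta\cdot(x^+-x)(\beta)\le0 .$$
Thus $\sigma=0$, which is a contradiction.

\emph{Step 4: conclusion.} Consider an ordinary point of this extremal. By Step 3, some $\sigma_i$ with $i\in P$ is nonzero on the corresponding neighbourhood, so $s_i=0$ there. Since $i\notin Z_0$, at most $j-1$ slack components of $w$ are nonzero on that neighbourhood. By the induction hypothesis, $S_1$ contains no ordinary point. Proposition \ref{P1} then gives $S_2\cap(\alpha,\beta)=\emptyset$. This contradicts the choice of $\alpha$ and $\beta$.
\end{proof}

\begin{proposition}\label{P3}
Some member of $\F$ is analytic outside a closed set $S$ with $S^{(\rho(3n+2)+1)}\subset\{a',b'\}$. In the class $L^2$, such members are dense in $\F$ for the $L^2$ norm of the control.
\end{proposition}

\begin{proof}
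Countably many members of $\F$ establish the regularity of all regular times. Form a convergent convex combination of them and of a given member, with positive weights. The result $w$ can be made arbitrarily close to the given member. Near each regular time, its slack components outside the corresponding set $Z$ are bounded below by a positive constant.

Cut the regular set into compact intervals at a locally finite set of points which are not atoms of $u$. Do this so that each piece lies in one of these neighbourhoods. On each piece, apply Lemma \ref{L5} to the reduction by $Z$. This replaces $w$ by a feasible analytic trajectory with the same end states.

In the class $L^2$, make the change of control on the $k$-th piece smaller than $\eps2^{-k}$. In the class of measures, the new control on that piece can be chosen with mass at most a constant times the sum of the old mass, the length of the piece and $2^{-k}$. The constant is uniform, since there are finitely many reductions and $[a',b']$ is good. In both cases the new control belongs to the class.

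By variation of constants the state is unchanged outside the pieces. So the new trajectory belongs to $\F$. The bound on $S$ follows from Proposition \ref{P2}.
\end{proof}

\subsection{Proof of Theorem \ref{T1} and Corollary \ref{C1}}

We first write $(LC)$ as a system \eqref{sys}. Add a state $\chi$ with $\dot\chi=0$ and $\chi(a)=1$, and multiply the terms $e,d,g,c_j^0$ by it. Add a control $v$ and a state $y$ with $\dot y=v$. The slack consists of
\begin{equation}\label{slack}
d\chi-Dx,\qquad g\chi-Mx-Nu,\qquad v-c_j\cdot(x,u)-c_j^0\chi\quad(1\le j\le m).
\end{equation}
This system has $n+2$ states and $r$ rows. Extend $Q$ by zeros. Extend $w^*$ by taking for $v$ the maximum in {\bf A1}.

By convexity, a strong local minimum minimizes $\int L$ among all admissible processes with its endpoints. Hence, on every subinterval, $w^*$ minimizes $\int w\cdot Qw$ among feasible $L^2$ trajectories of the enlarged system with the same end states.

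\emph{Proof of (i).} Take a good interval $[a',b']$. Let $\F$ be the set of feasible $L^2$ trajectories on it with the end states of $w^*$. Consider a regular time, with $I$ and $Z$ as in the definition. Let $[\alpha,\beta]\subset I$ contain it in its interior. We work on $[\alpha,\beta]$ with the reduction by $Z$, and denote by $\Lambda$ the space of pairs of end states.

Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be the integrals of $\frac12w\cdot Qw$ over $[\alpha,\beta]$ and over $[a',b']\setminus[\alpha,\beta]$. Let $\Phi^*$ be their sum for $w^*$. Consider two convex subsets of $\Lambda\times\R$:
\begin{align*}
\Gamma_1&=\{(x(\alpha),x(\beta),\gamma): w\text{ smooth},\ s>0\text{ on }[\alpha,\beta],\ \gamma>\Phi_{\rm in}(w)\},\\
\Gamma_2&=\{(x(\alpha),x(\beta),\gamma): w\in\F,\ \gamma\le\Phi^*-\Phi_{\rm out}(w)\}.
\end{align*}
They are disjoint, by concatenation and the optimality of $w^*$. The set $\Gamma_1$ is open, because the end state map has a linear right inverse with smooth values. So some linear functional is strictly larger at each point of $\Gamma_1$ than its supremum on $\Gamma_2$.

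By regularity and Lemma \ref{L5}, the projections of $\Gamma_1$ and $\Gamma_2$ on $\Lambda$ have a common point. The coefficient of $\gamma$ in the functional is therefore positive, and we may write the functional as $\pi+\gamma$. The point of $\Gamma_2$ given by $w^*$ and $\gamma=\Phi_{\rm in}(w^*)$ shows that Lemma \ref{L6} applies. Thus $w^*$ is part of an extremal of the reduction on $[\alpha,\beta]$.

Near each ordinary time of this extremal there is an analytic $\hat w$ with $(w^*-\hat w)\cdot Q(w^*-\hat w)=0$. This identity does not depend on the coordinates, and it gives $Qw^*=Q\hat w$ in the original ones.

Let $S$ consist of the exceptional times and the times near which $Qw^*$ is not analytic. By Proposition \ref{P1}, $S^{(2n+5)}$ contains no regular time. By Proposition \ref{P2}, and since $[a',b']$ was arbitrary, $S^{(2n+5+r(3n+8))}$ contains only exceptional times. So $S$ has depth at most
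$$\kappa_1=2n+6+r(3n+8)\le\kappa .$$

\emph{Proof of (ii).} Cut $[a,b]\setminus S$ into compact intervals at a locally finite set of points. Near each of these intervals $f=Qw^*$ is analytic. Append to \eqref{slack} the rows $\pm(Qw-f\chi)$. This gives a new system with analytic coefficients, and it has finitely many exceptional times in the interval.

Remove these times. Cut what remains, again at a locally finite set, into good compact intervals. On the $k$-th of them apply Proposition \ref{P3} with $\rho=r$, changing the control by at most $\eps2^{-k}$ in $L^2$.

The resulting control is in $L^2$. By variation of constants its state agrees with that of $w^*$ outside these intervals. The process is therefore admissible and has the same endpoints. Both $\int w\cdot Qw$ and $\int v$ are unchanged. So its cost does not exceed that of $w^*$, and hence equals it.

Each of the two cuts adds at most one to the depth. The process is thus analytic outside a closed set of depth at most
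$$\kappa_1+2+r(3n+8)+1=2n+9+2r(3n+8)\le\kappa .$$

\emph{Proof of Corollary \ref{C1}.} If the minimizer is unique, it is the process given by (ii). If $Q_{uu}$ is positive definite, (i) gives $u^*=Q_{uu}^{-1}(f_u-Q_{ux}x^*)$ with $f_u$ analytic outside $S$. There $x^*$ solves a linear differential equation with analytic coefficients, so $x^*$ and $u^*$ are analytic. In either case each constraint function is analytic on each complementary interval, and the remaining assertions follow. $~~\blacksquare$

\subsection{Proof of Theorem \ref{T2}}

By \eqref{E2} and \eqref{E3} there are measurable functions $\theta\ge0$ and $\nu\ge0$ with
\begin{equation}\label{rep}
\lambda(\xi,\eta)=\lambda Qw^*+\sum_j\theta_jc_j,\qquad\sum_j\theta_j=\lambda,\qquad B^\top q-\lambda\eta=N^\top\nu ,
\end{equation}
whose components vanish wherever the corresponding slack in \eqref{slack} is positive. By Carath\'eodory's theorem we may choose $\nu(t)$ supported on linearly independent rows of $N(t)$. Then $\nu\in L^2$ on good intervals.

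On such an interval put $\sigma=(\mu,\nu,\theta)$. Take $q$ and $-\lambda$ as the components of $p$ that correspond to $x$ and $y$. Define the component corresponding to $\chi$ by its adjoint equation. Then \eqref{adj} holds for the system \eqref{slack} with $f=\lambda Qw^*$. Formula \eqref{green} is valid for $w^*$, because $\mu$ is paired with a continuous slack and $(\nu,\theta)\in L^2$ is paired with a slack in $L^2$. Since $\sigma\cdot s=0$, we obtain \eqref{energy} for the matrix $\lambda Q$. So we have an extremal.

Let $S$ consist of the exceptional times and the times which are not ordinary. By Proposition \ref{P1}, $S^{(2n+5)}$ is finite. This proves (i).

For (ii), cut $[a,b]\setminus S$ into compact intervals at a locally finite set of points which are not atoms of $\mu$. Choose them so that near each one $\lambda Qw^*$ is analytic and there is a set $Z$ with $s_Z=0$ and $\sigma_i=0$ for $i\notin Z$.

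On such an interval, read \eqref{E1} and \eqref{rep} as a system whose control is $\sigma_Z$. Its states are $q$, a constant, and the accumulated mass of $\sum_i\mu_i$. Its slack consists of $\sigma_Z$ and of both signs of the last two equations in \eqref{rep}. Thus it has $n+2$ states, and we may take $\rho=r$. Every feasible trajectory of this system respects complementary slackness with $w^*$, because $s_Z=0$.

Cut once more into good intervals, as in the proof of Theorem \ref{T1}(ii), avoiding atoms. Apply Proposition \ref{P3} on each of them, in the class of measures. The new $\theta$ is bounded, since $\theta\ge0$ and $\sum_j\theta_j=\lambda$. The new $\nu$ is a density plus atoms. Its atoms lie in the kernel of $N^\top$ and can be discarded.

Leave the multiplier unchanged at the countably many remaining times. The new measure $\mu'$ has the same mass as $\mu$ on each piece, so it is finite and has the same total mass. Define $q'$ by \eqref{E1} with $q'(a-)=q(a-)$. By variation of constants it agrees with $q$ outside the pieces. So $(\lambda,q',\mu')$ is an Euler multiplier with $q'(b+)=q(b+)$. The density of $\mu'$ is analytic outside a closed set of depth at most $2n+9+r(3n+8)\le\kappa$. $~~\blacksquare$

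\subsection{Proof of Theorem \ref{T3}}

Consider variables $(y_j,v_j)$, with $j$ taken modulo $3$. By \emph{mode} $j$ we mean the conditions
$$\dot y=v,\qquad y\ge0,\qquad(\dot v_j,\dot v_{j+1},\dot v_{j+2})=(8,-6,1).$$
Let $\omega_j(\ell)\in\R^6$ be the state with
$$(y_j,v_j)=(4\ell^2,-8\ell),\qquad(y_{j+1},v_{j+1})=(2\ell^2,2\ell),\qquad(y_{j+2},v_{j+2})=(0,0).$$
Starting from it in mode $j$, the three positions at time $t\le\ell$ are $4(\ell-t)^2$, $2\ell^2+2\ell t-3t^2$ and $t^2/2$. They are nonnegative, and the state at time $\ell$ is $\omega_{j+1}(\ell/2)$.

Conversely, suppose that an arc starts at $\omega_j(\ell)$ and satisfies $\dot y=v$, $y\ge0$ and $\dot v_j\le8$. Then
\begin{equation}\label{brake}
0\le y_j(\ell)=\int_0^\ell(\ell-t)(\dot v_j-8)\,dt ,
\end{equation}
so $\dot v_j=8$ almost everywhere on $[0,\ell]$.

Put $\zeta_k(\ell)=(\omega_0(\ell),\omega_0(\ell/2),\dots,\omega_0(\ell/2^{k-1}))$. We construct polytopes $\Pi_k\subset\R^{6k}\times\R^{6k}$ such that, for $0<\ell\le1/2$, the inclusion $(x,\dot x)\in\Pi_k$ with $x(0)=\zeta_k(\ell)$ has two properties:
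\begin{itemize}
\item it has a solution on $[0,2\ell]$ ending at $0$;
\item for every solution on $[0,2\ell]$, the closure $S$ of the set of essential discontinuities of $\dot x$ satisfies $2\ell\in S^{(k)}$.
\end{itemize}

Write $x=(y,v,\zeta)$ with $\zeta\in\R^{6(k-1)}$. The variable $\zeta$ is absent for $k=1$. Let $R(y,v)=(y/4^i,v/2^i)_{1\le i<k}$, so that $R\,\omega_0(\ell)=\zeta_{k-1}(\ell/2)$. Define $\Pi_k$ as the convex hull of the intersections of a large box with the following three sets:
\begin{itemize}
\item mode $0$, together with $(\zeta,\dot\zeta)\in\Pi_{k-1}$;
\item mode $1$, with no further condition;
\item mode $2$, together with $\zeta=R(y,v)$.
\end{itemize}
On $\Pi_k$ we have $\dot v_j\le8$, with equality only on the set for mode $j$. By \eqref{brake}, every solution passes through the modes $0,1,2,0,\dots$ for successive times $\ell,\ell/2,\ell/4,\dots$. So $\dot v$ jumps at times accumulating at $2\ell$.

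For $k\ge2$, a phase of mode $0$ of length $\ell'$ starts with $\zeta=\zeta_{k-1}(\ell'/2)$. This follows from the initial condition, or by continuity from the preceding phase. By induction, the end of each such phase belongs to $S^{(k-1)}$. Hence $2\ell\in S^{(k)}$.

To obtain a solution, let $\zeta$ follow a solution of the inner inclusion to $0$ during each phase of mode $0$. During mode $1$, let it move linearly to the value required at the start of mode $2$. During mode $2$, let it equal $R(y,v)$. All speeds are bounded independently of the phase, so one box suffices, and the state tends to $0$.

Finally, let $L$ be the maximum of $0$ and of finitely many affine functions whose nonpositivity defines $\Pi_k$. Minimize $\int_0^1L(x,u)\,dt$ subject to $\dot x=u$ and $x(0)=\zeta_k(1/2)$. The minimum is zero, and the minimizers are exactly the solutions of the inclusion. $~~\blacksquare$

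\section{CONCLUSIONS}

Under {\bf A1} and {\bf A2}, a linear-convex problem which has a minimizer has one with countably many analytic pieces. Their endpoints can accumulate repeatedly, but only to a depth bounded in terms of the size of the problem. Without mixed constraints, the measures in the maximum principle of \cite{BdP13} can be chosen with the same structure. The proof rests on the monotonicity of the joint subdifferential, which is also what makes that principle sufficient in the normal case. We do not claim that the bound $\kappa$ is optimal, and our results do not cover curved constraints or nonlinear dynamics.

\end{document}
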